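# Limits of Output-Feedback Stabilization for Aperiodic Impulsive Systems with Unknown Impulse Instants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output-feedback controllers of Holicki and Scherer for impulsive systems with range dwell-time must jump together with the plant. We show how far this requirement can be removed for plants that are measured and actuated in continuous time. For every dwell-time range we construct a plant of order three that satisfies their linear matrix inequalities (LMIs), but whose state no deterministic causal controller can keep bounded from the output alone. A certain matrix built from the plant data has rank one in this example. If its rank is at least two, every stabilizing controller of their form can be turned into a nonlinear one that needs no impulse instants. The new controller works on the same dwell-time range, attains any smaller decay rate and tolerates noise. We also prove that exact but delayed reports of the impulse instants suffice for all plants satisfying the LMIs if and only if the delay is smaller than the minimum dwell-time.

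## 1. Introduction

Impulsive systems combine a continuous flow with instantaneous resets of the state, and they include sampled-data loops as a special case (Goebel et al., 2009; Briat, 2013). For linear impulsive systems with range dwell-time, Holicki and Scherer (2020) turned the clock-dependent LMIs of Briat (2013) into convex criteria for dynamic output-feedback design. All of the resulting controllers jump together with the plant. In their Section 3.2, they point out that even controllers with constant matrices need the exact impulse instants on-line, and they suggest that this might be avoidable. Their conclusion proposes asynchronous jumps as a topic for further work.

The suggestion is plausible, since a controller that measures the output continuously can try to read the jumps off it. We show that the success of this idea depends on

$$\kappa:=\operatorname{rank}\,O(A_J-I)R .$$

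Here $A_J$ is the jump matrix, $\operatorname{im}R$ is the controllable subspace of the flow and $\ker O$ is its unobservable subspace. For plants with continuous-time input and output, and for any dwell-time range $[T_{\min},T_{\max}]$, we obtain the following.

- There is a plant of order three with $\kappa=1$ that satisfies the LMIs, but that no deterministic causal controller can stabilize from the output alone. This persists under small changes of $A_J$ (Theorem 2).
- If $\kappa\ge2$, a nonlinear controller can always replace a stabilizing synchronous one without knowing the impulse instants. The same holds for $\kappa=1$ if the order is at most two or the flow is controllable (Theorem 6).
- Exact reports of the impulse instants always suffice if their delay is below $T_{\min}$. For a delay of $T_{\min}$ they can fail, even if each jump is also announced within a prescribed small tolerance (Theorem 3).

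Exact stabilizability conditions for periodic jumps and synchronous controllers are given by Possieri and Teel (2017). For asynchronous operation, sufficient conditions are available, e.g., for switched systems in Zhang and Gao (2010) and for hybrid observers with small detection delays in Bernard and Sanfelice (2022). Baglietto et al. (2013) treat unknown switching signals by estimating the active mode. In our setting there is only one mode, and its flow need be neither stabilizable nor detectable.

The closest impossibility result known to us is that of Okano et al. (2018); see also Wakaiki et al. (2017). It shows that sufficiently wrong time stamps on discrete samples of a scalar plant defeat all causal controllers. In contrast, our lower bounds hold although the output is measured continuously and exactly.

Our synthesis borrows auxiliary inputs and parity relations from fault detection (Campbell and Nikoukhah, 2004; Chow and Willsky, 1984), norm estimation from Krichman et al. (2001) and zooming from Brockett and Liberzon (2000). To our knowledge, the rank criterion and both counterexamples are new.

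**Outline.** Section 2 describes the systems and gives a feasibility test. Section 3 contains the lower bounds and Section 4 the matching synthesis result. Sections 5 and 6 treat held measurements and an example. The longer proofs are found in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $e_i$ for the unit vectors and $f(t^-)$ for the limit from the left.

## 2. Analysis

We consider the plant

$$\dot x=Ax+Bu+d_1,\qquad y=Cx+d_2,\qquad x(t_k)=A_Jx(t_k^-)\quad(k\ge1)\tag{1}$$

with state $x(t)\in\mathbb R^n$. The disturbance $d=(d_1,d_2)$ is measurable and locally bounded, and it is zero in Sections 2 and 3. For fixed $0<T_{\min}<T_{\max}$, a sequence with $t_0=0$ is *admissible* if

$$t_k-t_{k-1}\in\mathcal T:=[T_{\min},T_{\max}]\quad\text{for all }k\ge1.\tag{2}$$

This is the plant of Holicki and Scherer (2020) without the discrete channels $u_J$ and $y_J$, whose use at time $t_k$ presupposes that $t_k$ is known. Their controllers then read

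$$\begin{pmatrix}\dot x_c\\u\end{pmatrix}=\begin{pmatrix}A^c(\theta)&B^c(\theta)\\C^c(\theta)&D^c(\theta)\end{pmatrix}\begin{pmatrix}x_c\\y\end{pmatrix},\qquad x_c(t_k)=A_J^c(\theta(t_k^-))\,x_c(t_k^-),\tag{3}$$

with the clock $\theta(t)=t-t_k$ on $[t_k,t_{k+1})$ and continuous matrix functions. We extend these functions to $[0,\infty)$ by their boundary values.

Let $\mathcal A(\theta)$ and $\mathcal A_J(\theta)$ be the closed-loop flow and jump matrices. We say that (3) *stabilizes (1) with rate* $\gamma_0>0$ if, for $d=0$ and some $M$,

$$|(x,x_c)(t)|\le Me^{-\gamma_0t}|(x,x_c)(0)|$$

holds for all initial states and admissible sequences. By Lemma 1 of Holicki and Scherer (2020), this is true for some $\gamma_0$ if there is a continuously differentiable $X\succ0$ with

$$\dot X+\mathcal A^TX+X\mathcal A\prec0\ \text{ on }[0,T_{\max}],\qquad \mathcal A_J(\tau)^TX(0)\mathcal A_J(\tau)\prec X(\tau)\ \text{ for }\tau\in\mathcal T.\tag{4}$$

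We call the plant *certified* if (4) is feasible for a controller (3) of order $n$ with constant matrices. The synthesis LMIs in their Theorems 3 and 4 are then feasible as well.

Both counterexamples consist of a chain of integrators $(A_w,B_w,C_w)$, actuated at one end and measured at the other, and a part that interacts with it only at the jumps:

$$A=\begin{pmatrix}A_w&0\\0&S\end{pmatrix},\quad B=\begin{pmatrix}B_w\\0\end{pmatrix},\quad C=\begin{pmatrix}C_w&0\end{pmatrix},\quad A_J=\begin{pmatrix}J_{11}&J_{12}\\J_{21}&J_{22}\end{pmatrix}.\tag{5}$$

A continuous matrix family $M(T)$, $T\in\mathcal T$, is *contractive* if some $P\succ0$ satisfies $M(T)^TPM(T)\prec P$ for all $T\in\mathcal T$.

**Lemma 1.** *Suppose that $KS=A_wK+B_wF_0$ and $S\Lambda=\Lambda A_w+L_0C_w$ for some matrices $K,F_0,\Lambda,L_0$. If the families $(J_{22}+J_{21}K)e^{ST}$ and $(J_{22}-\Lambda J_{12})e^{ST}$ are both contractive, then the plant (5) is certified.*

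Finally, we put $E:=A_J-I$. We let $R$ be a basis matrix of the controllable subspace of $(A,B)$, and $O$ a matrix of full row rank whose kernel is the unobservable subspace of $(A,C)$. A jump changes the observable part of the state by $OEx(t_k^-)$. Thus $\kappa=\operatorname{rank}OER$ counts the directions in which the input can affect this change within one flow interval.

## 3. Lower Bounds

### 3.1 Unknown Impulse Instants

A *blind controller* is a map from locally bounded measurable outputs $y$ to locally integrable inputs $u$ such that $u|_{[0,t)}$ depends only on $y|_{[0,t)}$. We only require well-posedness: for each admissible sequence, the closed loop has exactly one solution on each interval $[0,t)$, $t\le\infty$. The controller may be nonlinear, discontinuous, time-varying and of infinite order.

Given $\mathcal T$, let

$$\eta=\frac{T_{\max}-T_{\min}}4,\quad\omega=\frac{2\pi}\eta,\quad h_0=T_{\min}+\eta,\quad N=\Big\lceil\frac{h_0}{2\eta}\Big\rceil,\quad m=20(N+1)3^N .$$

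For the state $x=(w,z_1,z_2)$ consider

$$A=\begin{pmatrix}0&0&0\\0&0&-\omega\\0&\omega&0\end{pmatrix},\qquad B=C^T=e_1,\qquad J_0=\begin{pmatrix}0&1&0\\1&m&0\\0&0&\frac12\end{pmatrix}.\tag{6}$$

**Theorem 2.** *For all $A_J$ in a neighborhood of $J_0$, the plant (6) is certified and has $\kappa=1$. Nevertheless, for every blind controller and every initial state with $z(0)\ne0$, there is an admissible sequence for which $x$ is unbounded.*

In particular, knowing $x(0)$ does not help. The reason is as follows. To be prepared for a jump, the controller must keep $w$ close to $-mz_1$. The potential output jump $z_1-w$ then changes sign in every turn of the oscillator, and a jump at one of its zeros leaves no trace in $y$. After enough of these jumps the controller cannot tell how many have occurred, and no input is safe for all remaining possibilities.

### 3.2 Imprecise or Late Impulse Instants

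We now allow the controller to depend causally on two kinds of side information, with the same well-posedness requirement.

- An *$\varepsilon$-tick* announces the $k$-th jump at some unspecified time in $[t_k,t_k+\varepsilon]$.
- A *stamp with delay $\Delta$* delivers the exact value of $t_k$ at time $t_k+\Delta$.

**Theorem 3.** *Let $\mathcal T$ be given.*

*(a) For every $\varepsilon>0$ there is a certified single-input single-output plant of order six with the following property. For every controller that receives $y$, $\varepsilon$-ticks and stamps with delay $\Delta\ge T_{\min}$, the state is unbounded for some initial state, admissible sequence and tick times.*

*(b) If $0\le\Delta<T_{\min}$ and (3) stabilizes (1) with rate $\gamma_0$, then a controller that receives only $y$ and stamps with delay $\Delta$ achieves $|x(t)|\le Me^{-\gamma_0t}|x(0)|$ for some $M$ and all admissible sequences.*

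The flow in (a) is a fixed collection of integrators. Only the jump matrix depends on $\mathcal T$ and $\varepsilon$.

## 4. Synthesis

Theorem 2 exploits that a continuous scalar signal cannot change sign without vanishing. A curve in the plane, however, can be pushed off the origin by an arbitrarily small perturbation. This suggests steering the plant along a motion on which every jump is seen.

**Property (V).** There is a compact neighborhood $Z$ of $0\in\mathbb R^n$ such that, for each $\zeta\in Z$, some bounded piecewise continuous input $v$ makes the solution of $\dot\xi=A\xi+Bv$, $\xi(0)=\zeta$, satisfy

$$A_J\xi(T)\in\operatorname{int}Z\quad\text{and}\quad OE\xi(T)\ne0\qquad\text{for all }T\in\mathcal T.$$

**Lemma 4.** *Let (3) stabilize (1) with rate $\gamma_0$, and let $0<\gamma<\gamma_0$. Suppose that $\kappa\ge1$ and that (V) holds with $A+\gamma I$ in place of $A$. Then there are a blind controller and a constant $M$ such that*

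$$|x(t)|+|u(t)|\le M\Big(e^{-\gamma t}|x(0)|+\sup_{0\le s\le t}e^{-\gamma(t-s)}|d(s)|\Big)\tag{7}$$

*for all $t\ge0$, initial states, disturbances and admissible sequences.*

The proof is constructive. The given controller regulates the deviation from a reference motion provided by (V), and a jump detector triggers it. An outer logic scales the reference according to the observed signals.

**Lemma 5.** *Let (3) stabilize (1). Then (V) holds in each of the following cases:*

1. *$\kappa\ge2$;*
2. *$\kappa=1$ and $(A,B)$ is controllable;*
3. *$\kappa=1$ and $n\le2$.*

Replacing $A$ and $A^c$ by $A+\gamma I$ and $A^c+\gamma I$ does not affect these cases, and it preserves stability for $\gamma<\gamma_0$. The two lemmas therefore give the following result.

**Theorem 6.** *Let (3) stabilize (1) with rate $\gamma_0$, and suppose that one of the cases in Lemma 5 applies. Then, for every $\gamma\in(0,\gamma_0)$, there is a blind controller that achieves (7) on the same dwell-time range.*

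**Remark 7.**

- By Theorem 2, the condition $\kappa\ge2$ cannot be weakened to $\kappa\ge1$. By the third case, (6) has the least possible order among counterexamples with $\kappa\ge1$.
- If $R$ and $O$ both have rank at least two, then $\kappa\ge2$ for all $A_J$ outside a proper algebraic set.
- The three cases are sufficient, but they are not necessary for an individual plant. We do not optimize $M$, which may be large.

## 5. Application to Sampled-Data Systems

Consider a continuously actuated plant whose output passes through an aperiodic sample-and-hold device,

$$\dot x_p=A_px_p+B_pu,\quad\dot q=0,\quad y=q,\qquad x_p(t_k)=x_p(t_k^-),\quad q(t_k)=C_Jx_p(t_k^-),\tag{8}$$

with disturbances added as in (1). The controller sees a noisy staircase signal and is not told when it is refreshed. For this structure a single sensor is enough.

**Corollary 8.** *Let $(A_p,B_p)$ be controllable and $C_J\neq0$. If (3) stabilizes (8) with rate $\gamma_0$, then for each $\gamma\in(0,\gamma_0)$ some blind controller achieves (7).*

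**Proof.** With $O=(0\ \ I)$ we have $OE=(C_J\ \ {-I})$ and $\kappa=\operatorname{rank}C_J\ge1$. By controllability there are a real $\lambda$, a vector $r\in(\lambda I-A_p-\gamma I)^{-1}\operatorname{im}B_p$ and an index $i$ with $(C_Jr)_i>0$. In the plant shifted by $\gamma I$, any $x_p(0)$ can be steered so that $x_p(T)=\pm e^{\lambda T}r$ on $\mathcal T$. Choose the minus sign exactly if $q_i(0)>0$. Then $(C_Jx_p-q)_i\ne0$ on $\mathcal T$, and the state after the jump is bounded independently of the initial state. Hence (V) holds for a large ball, and Lemma 4 applies. ∎

## 6. Example

For $\mathcal T=[1,5]$ we get $\omega=2\pi$, $N=1$ and $m=120$ in (6). The plant is an integrator $\dot w=u$, $y=w$, together with an oscillator $z$ of period one and the jumps

$$w^+=z_1,\qquad z_1^+=w+120z_1,\qquad z_2^+=\tfrac12z_2 .$$

An observer-based controller with constant gains stabilizes it if the observer jumps with the plant. By Theorem 2, no blind controller does.

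Now take two uncoupled copies of this plant, with separate inputs and outputs but common impulse instants. The pair is certified and has $\kappa=2$. By Theorem 6, one blind controller stabilizes both copies exponentially, although neither can be stabilized blindly on its own.

## 7. Conclusion

The need for on-line impulse instants in the designs of Holicki and Scherer (2020) cannot be removed in general, and neither approximate nor delayed information is a universal substitute. For plants with continuous-time input and output, it can be removed without shrinking the dwell-time range whenever $\kappa\ge2$. This rank bound and the delay bound $\Delta<T_{\min}$ are both sharp.

Our blind controllers are nonlinear. We leave open whether linear time-varying ones suffice for $\kappa\ge2$.

## Appendix A. Technical Proofs

### Proof of Lemma 1

Contractivity is preserved by a fixed change of coordinates and by small uniform perturbations. A block triangular family with contractive diagonal blocks is contractive, as one sees by rescaling one block of coordinates.

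Let $F_\ell$ and $L_\ell$ place all eigenvalues of $A_w+B_wF_\ell$ and $A_w-L_\ell C_w$ at $-\ell$. These gains are polynomial in $\ell$, so the exponentials of both matrices tend to zero uniformly on $\mathcal T$ as $\ell\to\infty$. With $x=(w,z)$ partitioned as in (5), define

$$Fx:=F_0z+F_\ell(w-Kz),\qquad L:=\begin{pmatrix}L_\ell\\ \Lambda L_\ell+L_0\end{pmatrix}.$$

In the coordinates $(w-Kz,z)$, the matrix $A+BF$ equals $\operatorname{diag}(A_w+B_wF_\ell,S)$. In the coordinates $(w,z-\Lambda w)$, the matrix $A-LC$ equals $\operatorname{diag}(A_w-L_\ell C_w,S)$. In the respective coordinates, $A_Je^{(A+BF)T}$ and $A_Je^{(A-LC)T}$ thus converge uniformly to

$$\begin{pmatrix}0&*\\0&(J_{22}+J_{21}K)e^{ST}\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&*\\0&(J_{22}-\Lambda J_{12})e^{ST}\end{pmatrix}.$$

Both families are therefore contractive for large $\ell$. Take the controller

$$\dot x_c=(A+BF-LC)x_c+Ly,\qquad u=Fx_c,\qquad x_c(t_k)=A_Jx_c(t_k^-).$$

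In the coordinates $(x,x-x_c)$, the family $\mathcal A_Je^{\mathcal AT}$ is block triangular with these two families on its diagonal. It is hence contractive for some $P\succ0$. Then $X(\tau)=e^{-\alpha\tau}e^{-\mathcal A^T\tau}Pe^{-\mathcal A\tau}$ satisfies (4) for small $\alpha>0$. ∎

### Proof of Theorem 2

**Step 1: Feasibility.** For $A_J=J_0$, use Lemma 1 with $K=-me_1^T$, $\Lambda=me_1$, $F_0=KS$ and $L_0=S\Lambda$. Both families equal $\operatorname{diag}(0,\frac12)e^{ST}$, and $e^{ST}$ is orthogonal. Moreover, $R=O^T=e_1$ gives $OER=-1$. Both (4) and $\kappa=1$ persist near $J_0$. We shrink the neighborhood so that

$$|A_J-J_0|\le\frac{3^{-N}}{12(4m+8)}.\tag{A.1}$$

**Step 2: Indistinguishability.** Fix the controller and $x(0)$. A *history* is a finite initial part of an admissible sequence. If it ends at time $s$, we call $s+\mathcal T$ its *window*. By well-posedness, a history determines the state just before the next jump as a continuous function of the jump time in its window. We call this function its *free motion*.

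Suppose that the outputs for two admissible sequences agree on $[0,s]$ and are both continuous on $[s,t)$. Then they agree on $[0,t)$.

Otherwise, let $t^*<t$ be maximal with agreement on $[0,t^*]$. Neither sequence jumps in some interval $(t^*,t^{**})$. During the flow, $w=y$ obeys $\dot w=u$ and does not affect $z$. Replacing $(w,u)$ in the first solution by $(w,u)$ from the second thus gives a solution on $[0,t^{**})$ for the first sequence. Uniqueness contradicts the maximality of $t^*$.

**Step 3: Safe Inputs.** We claim that every history ending with $|z|=\rho>0$ can be extended by at most $N+2$ jumps so that it ends with $|z|\ge2\rho$. Iterating this claim proves the theorem.

Suppose that the claim fails, and measure time from the end of the given history. Consider an extension by at most $N+1$ jumps, possibly none, and its free motion $x=(w,z)$. Put $g:=(A_J-J_0)x$.

We have $|z|<2\rho$, and a further jump anywhere in the window also produces a $z$-component of norm less than $2\rho$. Hence

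$$|w+mz_1|\le2\rho+|g|,\qquad |x|\le|w|+|z|\le(2m+4)\rho+|g|.$$

Since $|g|\le|x|/2$, we get $|x|\le(4m+8)\rho$. By (A.1), the whole window therefore satisfies

$$|g|\le3^{-N}\rho/12,\qquad|w+mz_1|\le3\rho.\tag{A.2}$$

**Step 4: Silent Jumps.** Suppose in addition that $|z|\ge3^{-N}\rho$, so that $(m+1)|z|>8\rho$. A jump changes the output by $\sigma=z_1-w+g_1$, and (A.2) gives

$$|\sigma-(m+1)z_1|\le4\rho.$$

In each subinterval of the window of length $\eta$, the component $z_1$ takes both values $\pm|z|$. Hence $\sigma$ has a zero there. We call a jump at such a zero *silent*, since it leaves $y$ continuous.

At a silent jump, $|z_1|\le4\rho/(m+1)\le|z|/2$ and thus $|z_2|\ge\frac56|z|$. Since $z_2^+=\frac12z_2+g_3$ and $|g_3|\le|z|/12$, we obtain

$$|z^+|\ge|z|/3,\qquad|z^+-z|\ge|z|/3.\tag{A.3}$$

For each $h\in[h_0,h_0+2\eta]$, we successively choose silent jumps in $[jh,jh+\eta]$ for $j=1,\dots,N+1$. Each of these intervals lies in the current window, because $h-\eta\ge T_{\min}$ and $h+\eta\le T_{\max}$. By (A.3), $|z|\ge3^{1-j}\rho\ge3^{-N}\rho$ holds before the $j$-th jump, so the construction does not break down.

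**Step 5: Losing Count.** Let $z^{j,h}$ be the oscillator motion after the $j$-th of these jumps, extended to all times by its flow. The difference of two such motions is again a rotation and has constant norm. The window after the $j$-th jump contains $[jh+h_0,\,jh+T_{\max}]$, which has length $3\eta$.

If $|jh-j'h'|\le2\eta$, the two windows share an interval of length $\eta$. The two functions $w$ coincide there by Step 2. By (A.2), the first components of $z^{j,h}$ and $z^{j',h'}$ then differ by at most $6\rho/m$ during a full turn. Therefore

$$|z^{j,h}-z^{j',h'}|\le6\rho/m.$$

Let $h_i:=h_0(1+i/N^2)$ for $i=0,\dots,N$. Since $h_0/N\le2\eta$, all $h_i$ lie in $[h_0,h_0+2\eta]$ and $N(h_{i+1}-h_i)\le2\eta$. Moreover, $Nh_N=(N+1)h_0$. Following the chain $(N,h_0),(N,h_1),\dots,(N,h_N),(N+1,h_0)$ gives

$$|z^{N,h_0}-z^{N+1,h_0}|\le\frac{6(N+1)\rho}{m}=\frac3{10}\,3^{-N}\rho .$$

By (A.3), the left-hand side is at least $\frac13\,3^{-N}\rho$. This contradiction proves the claim. ∎

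### Proof of Theorem 3

**Step 1: The Plant for (a).** Let $\eta=\min\{\varepsilon,1,T_{\min}/2,T_{\max}-T_{\min}\}$ and $m=70/\eta^2$. The state is $(w,p,z)\in\mathbb R^2\times\mathbb R\times\mathbb R^3$, the output is $y=w_1$, and the flow is

$$\dot w_1=w_2,\quad\dot w_2=u,\quad\dot p=0,\quad\dot z_1=z_2,\quad\dot z_2=z_3,\quad\dot z_3=0 .$$

The jumps are

$$w^+=w+pe_1,\qquad p^+=mz_1,\qquad z^+=Gw^+,\qquad G=\begin{pmatrix}-T_{\min}&T_{\min}^2\\1&-2T_{\min}\\0&2\end{pmatrix}.$$

At clock value $\tau$ after a jump we thus have

$$z_1=w_1^+(\tau-T_{\min})+w_2^+(\tau-T_{\min})^2.\tag{A.4}$$

In Lemma 1 the second block of the state is $(p,z)$. Take $K(p,z)=-pe_1$ and $F_0=0$. Let $\Lambda$ have the columns $\Lambda_1=(0,-T_{\min},1,0)^T$ and $\Lambda_2=(0,0,-T_{\min},1)^T$, and put $L_0=S\Lambda_1$. The two equations hold because $KS=A_wK=0$ and $S\Lambda_2=\Lambda_1$.

Both $J_{22}+J_{21}K$ and $J_{22}-\Lambda J_{12}$ map $(p,z)$ to $(mz_1,0)$. The two families are strictly block triangular and hence contractive. So the plant is certified.

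**Step 2: Divergence.** It suffices to treat $\Delta=T_{\min}$, since a controller can delay the stamps further. Suppose that, at an impulse instant $s$,

$$p=0,\qquad w=(\alpha,\beta),\qquad z=Gw,\qquad\rho:=|w|>0.$$

We choose $x(0)$ of this form. For $a\in[0,\eta]$, let the next two jumps occur at $s+T_{\min}+a$ and at $b_a:=s+2T_{\min}+a$. Let their ticks occur at $s+T_{\min}+\eta$ and at $b_a$.

The first jump leaves $w$ unchanged, and its stamp arrives at $b_a$. On $[0,b_a)$, the side information is therefore the same for the choices $a$ and $\eta$. By uniqueness, so are $u$ and $w$. Let $\bar w$ denote the trajectory for the choice $\eta$, with its left limit taken at $b_\eta$.

By (A.4), the first jump sets $p=m\varphi(a)$ with $\varphi(a)=\alpha a+\beta a^2$, and the second jump restores $p=0$. The state at $b_a$ is again of the above form, with

$$w(b_a)=\big(\bar w_1(b_a)+m\varphi(a),\ \bar w_2(b_a)\big).$$

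Assume that $|w(b_a)|<2\rho$ for all $a\in[0,\eta]$. Then $|\bar w_1(b_0)|<2\rho$, and $|\dot{\bar w}_1|=|\bar w_2|<2\rho$ on $[b_0,b_\eta]$. Hence $|\bar w_1|\le4\rho$ there, and $m|\varphi|\le6\rho$ on $[0,\eta]$. The identities

$$\alpha\eta=4\varphi(\eta/2)-\varphi(\eta),\qquad\beta\eta^2=2\varphi(\eta)-4\varphi(\eta/2)$$

give $\rho\le|\alpha|+|\beta|\le66\rho/(m\eta^2)<\rho$, a contradiction. So some $a$ at least doubles $|w|$, and iteration proves (a).

**Step 3: Proof of (b).** Let $(x^*,x_c^*,u^*)$ be the trajectory under (3) for the same sequence, the same $x(0)$ and $x_c^*(0)=0$. The new controller runs a copy of the flow equation of (3). Suppose that the plant and the copy are in the state $(x^*,x_c^*)(t_k^-)$ just before $t_k$, which is true for $k=1$.

The copy continues with its old clock until $t_k+\Delta$. At that time the controller learns $t_k$, and it finds $x_c^*(t_k)$ from its records. The error $e=x-x^*$ obeys

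$$\dot e=Ae+B(u-u^*),\qquad e(t_k)=0,$$

while $x_c^*$ and $u^*$ are generated by (3) from the signal $y-Ce$. This is a linear differential equation for $(e,x_c^*)$ driven by the known signals $u$ and $y$. The controller can thus compute $e$, $x_c^*$ and $u^*$ from $t_k+\Delta$ on.

Since $e(t_k+\Delta)\in\operatorname{im}R$ and $\Delta<T_{\min}$, adding the minimum-energy correction to $u^*$ brings $e$ to zero by the time $t_k+T_{\min}$. The copy then resumes from the state $x_c^*$ with the clock $t-t_k$. This restores the hypothesis for $k+1$.

On $[t_k,t_k+T_{\min})$, all equations are linear with uniformly bounded coefficients. So $|x|\le c|(x^*,x_c^*)(t_k^-)|$ there for some constant $c$. At all other times $x=x^*$. ∎

### Proof of Lemma 4

Multiplying all signals by $e^{\gamma t}$ replaces $A$ and $A^c$ by $A+\gamma I$ and $A^c+\gamma I$. We may therefore assume that (3) is stabilizing and (V) holds, and prove (7) with $\gamma=0$.

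In Steps 1–4 we allow any $t_1\in(0,T_{\max}]$ and require (2) only for $k\ge2$. The controller built there can then be started at any time.

**Step 1: Preparations.** Let $\Psi(\tau)$ be the transition matrix of $\mathcal A(\cdot)$ from $0$ to $\tau$, and put $\mathcal M(T)=\mathcal A_J(T)\Psi(T)$. By stability there is $\mu\in(0,1)$ for which

$$|\chi|_*:=\sup\{\mu^{-k}|\mathcal M(T_k)\cdots\mathcal M(T_1)\chi|:\ k\ge0,\ T_i\in\mathcal T\}$$

is a norm. It satisfies

$$|\mathcal M(T)\chi|_*\le\mu|\chi|_*\qquad\text{for }T\in\mathcal T.\tag{A.5}$$

An input that satisfies (V) for $\zeta$ also does so for nearby states and on a slightly larger time interval. By compactness, there are a finite library of inputs and $0<\beta\le\min\{1,T_{\min}/2\}$ such that each $\zeta\in Z$ can be assigned a library input with

$$A_J\xi(T)\in Z,\quad|OE\xi(T)|\ge\beta\qquad\text{for }T\in[T_{\min}-\beta,T_{\max}+\beta].\tag{A.6}$$

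States outside $Z$ are assigned the zero input.

**Step 2: Detection.** For each $\varepsilon\in(0,\beta)$ we construct $\delta\in(0,\varepsilon]$ and a causal detector with the following properties, valid for any input whenever $|d|\le\delta$.

- (D1) Every alarm lies in some interval $(t_k,t_k+\varepsilon)$, and each such interval contains at most one alarm.
- (D2) If $t_k\ge\varepsilon$ and $|OEx(t_k^-)|\ge\varepsilon$, then $(t_k,t_k+\varepsilon)$ contains an alarm.

The vector $q=Ox$ obeys $\dot q=A_oq+OBu+Od_1$ and $y=C_oq+d_2$ with an observable pair $(A_o,C_o)$. It jumps by $OEx(t_k^-)$. Put $s_j=j\varepsilon/3$, and let $\hat q_j$ be the least-squares estimate of $q(s_j)$ from $(u,y)$ on $[s_j,s_{j+1})$. At time $s_{j+3}$ form

$$\psi_j=\hat q_{j+2}-e^{A_o(s_{j+2}-s_j)}\hat q_j-\int_{s_j}^{s_{j+2}}e^{A_o(s_{j+2}-t)}OBu(t)\,dt.$$

By observability, the estimates are exact in the absence of jumps and disturbances. So there is a constant $c_\varepsilon$ with the following properties. If $(s_j,s_{j+3})$ contains no jump, then $|\psi_j|\le c_\varepsilon\delta$. If $t_k\in[s_{j+1},s_{j+2})$, then

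$$|\psi_j-e^{A_o(s_{j+2}-t_k)}OEx(t_k^-)|\le c_\varepsilon\delta.$$

Let $c_0=\max_{0\le t\le1}|e^{-A_ot}|$ and choose $\delta$ with $c_\varepsilon\delta<\varepsilon/(2c_0)$. Raise an alarm at $s_{j+3}$ if $|\psi_j|\ge\varepsilon/(2c_0)$ and no alarm was raised during the preceding $\varepsilon$ time units. Since $2\varepsilon<T_{\min}$, this yields (D1) and (D2).

**Step 3: Acquisition.** We construct an input $u_a$ such that, whenever $|x(0)|\le1$ and $|d|\le1$, some jump in $(1,1+2T_{\max}]$ has $|OEx(t_k^-)|\ge1$.

Since $\kappa\ge1$, there is a vector $v$ such that $OEr$, with $r=(\lambda I-A)^{-1}Bv$, is a nonzero rational function of $\lambda$. Let $u_a(t)=0$ for $t<1$ and $u_a(t)=e^{\lambda(t-1)}v$ for $t\ge1$. For $t\ge1$ write $x=e^{\lambda(t-1)}r+f$. Then

$$\dot f=Af+d_1,\qquad f(t_k)=A_Jf(t_k^-)+e^{\lambda(t_k-1)}Er.$$

Call a quantity *moderate* if, for large $\lambda$, it is bounded by a polynomial in $\lambda$ that does not depend on $x(0)$, $d$ or the sequence. Both $|r|$ and $1/|OEr|$ are moderate.

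Let $t'<t''$ be the first two jumps after time $1$, and suppose that $|OEx|<1$ just before both. Then

$$e^{\lambda(t-1)}\le\frac{1+|OEf(t^-)|}{|OEr|}\qquad\text{for }t\in\{t',t''\}.$$

As $f(t'^-)$ is moderate, so are in turn $e^{\lambda(t'-1)}$, $f(t')$, $f(t''^-)$ and $e^{\lambda(t''-1)}$. The last quantity is at least $e^{\lambda T_{\min}}$, which is a contradiction for large $\lambda$. We fix such a $\lambda$.

**Step 4: Synchronization.** The *inner controller* applies $\varepsilon u_a$ until the first alarm. It then sets $\xi=0$ and $x_c=0$ and proceeds as follows.

- After an alarm at $\hat t$, it runs $\dot\xi=A\xi+Bv(t-\hat t)$ with the library input $v$ assigned to $\xi(\hat t)$.
- It runs the flow of (3) with the clock $t-\hat t$ and the measurement $y-C\xi$. It applies the sum of the output of (3) and $v(t-\hat t)$ to the plant.
- At the next alarm $\hat t'$, it resets $\xi$ to $A_J\xi$ and $x_c$ to $A_J^c(\hat t'-\hat t)x_c$.

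Let $|x(0)|\le\delta$ and $|d|\le\delta$, and put $\chi=(x-\xi,x_c)$. We show that, for suitable $K$ and $\varepsilon$, every jump after the first alarm is detected and every alarm $\hat t$ satisfies

$$\xi(\hat t)\in Z,\qquad|\chi(\hat t)|_*\le K\varepsilon.\tag{A.7}$$

We impose $(K+1)\varepsilon\le1$. The constants $c$ and $c_1$ below are independent of $K$ and $\varepsilon$.

By Step 3, linearity and (D2), the first alarm occurs before time $2+2T_{\max}$. At that alarm $\xi=0$ and $|\chi|_*\le c_1\varepsilon$.

Suppose that (A.7) holds at an alarm $\hat t\in(t_k,t_k+\varepsilon)$, and let $T=t_{k+1}-\hat t\in[T_{\min}-\varepsilon,T_{\max}]$. By (D1) there is no further alarm up to $t_{k+1}$. Until then $\chi$ follows the closed-loop flow of (1) and (3), driven by $d$. Thus

$$|\chi(t_{k+1}^-)-\Psi(T)\chi(\hat t)|\le c\varepsilon.$$

With (A.6) this gives $|OEx(t_{k+1}^-)|\ge\beta-c(K+1)\varepsilon$. If the right-hand side is at least $\varepsilon$, then (D2) provides an alarm $\hat t'\in(t_{k+1},t_{k+1}+\varepsilon)$. Put $\hat T=\hat t'-\hat t$. Then (A.6), applied at $\hat T$, yields $\xi(\hat t')\in Z$.

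On $[t_{k+1},\hat t')$ all signals are bounded by a constant, so the flow changes $x$, $\xi$ and $x_c$ by at most $c\varepsilon$. The state $x$ is multiplied by $A_J$ at the start of this interval, while $\xi$ and $x_c$ are reset at its end. After enlarging $c_1$, we obtain

$$\big|\chi(\hat t')-\mathcal A_J(\hat T)\Psi(T)\chi(\hat t)\big|_*\le c_1\varepsilon.$$

By (A.5) and uniform continuity, $\mathcal A_J(\hat T)\Psi(T)$ has induced $*$-norm at most $(1+\mu)/2$ for small $\varepsilon$. Choose first $K=2c_1/(1-\mu)$, and then $\varepsilon$ small enough for all of the above requirements. Then (A.7) holds at the first alarm and passes from $\hat t$ to $\hat t'$. In particular, all signals are uniformly bounded.

For $r>0$, let $\Gamma_r$ be the inner controller with its measurement multiplied by $\delta/r$ and its output by $r/\delta$. By linearity of the plant and causality, there is $L\ge1$ such that, under $\Gamma_r$,

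$$|x(0)|\le r\ \text{ and }\ |d|\le r\text{ on }[0,t)\quad\Longrightarrow\quad|u|+|y|\le Lr\text{ on }[0,t).\tag{A.8}$$

**Step 5: Scaling.** Define

$$b(t)=|x(0)|+\sup_{[0,t]}|d|,\qquad\nu(t)=\sup_{[0,t)}(|u|+|y|),\qquad\nu(0)=0.$$

For any input, $(x,0)$ solves the closed-loop equations of (1) and (3) with the additional flow forcing $(Bu-BD^cCx+d_1,\,-B^cCx)$. Since $Cx=y-d_2$, exponential stability provides $c_2\ge1$ with

$$|x(t)|\le c_2\big(b(t)+\nu(t)\big).\tag{A.9}$$

The final controller maintains a level $r_j$ on $[j,j+1)$. It starts with $r_0=0$ and applies $u=0$ while the level is zero. At each integer time $j\ge1$ it acts as follows.

- If $\nu(j)>Lr_{j-1}$, it sets $r_j=2c_2\nu(j)$ and starts $\Gamma_{r_j}$ afresh.
- Otherwise it keeps $r_j=r_{j-1}$ and continues.

The applied input is projected onto the ball of radius $Lr_j$. Between grid points the closed loop is a globally Lipschitz differential equation, so it is well-posed.

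By construction, $\nu(j)\le Lr_j$ for all $j$. Using (A.9) at time $j$ and the input bound, we find $c_3$ with

$$|x(t)|+|u(t)|+|y(t)|\le c_3\big(b(t)+r_j\big)\qquad\text{on }[j,j+1).\tag{A.10}$$

A restart at time $j+1$ implies $r_j\le2c_2b(j+1)$. To see this, suppose that $r_j>2c_2b(j+1)$, and let $i\le j$ be the last restart time, so that $r_j=2c_2\nu(i)$. By (A.9) we have $|x(i)|\le r_j$, and also $|d|\le r_j$ on $[i,j+1)$. By (A.8), the projection is inactive there and $\nu(j+1)\le Lr_j$. This excludes a restart.

At a restart, (A.10) therefore gives $r_{j+1}\le2c_2c_3(1+2c_2)\,b(j+1)$. As $b$ is nondecreasing, $r_j\le2c_2c_3(1+2c_2)\,b(j)$ holds for all $j$. Inserting this into (A.10) proves (7) with $\gamma=0$. ∎

### Proof of Lemma 5

**Case 1.** Let $|\cdot|_*$ be the norm in (A.5), whose construction uses only stability. Let $Z$ be the projection of its closed unit ball onto the plant coordinates. This is a compact convex neighborhood of zero. For $\zeta\in Z$, choose $x_c$ with $|(\zeta,x_c)|_*\le1$. The input generated by (3) from this state gives a trajectory $\xi$ with $A_J\xi(T)\in\mu Z\subset\operatorname{int}Z$ on $\mathcal T$.

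For any $a\in\operatorname{im}R$, a change of the input on $[0,T_{\min}]$ replaces $\xi(T)$ by $\xi(T)+e^{AT}a$ on $\mathcal T$. For small $a$, the state after the jump remains in $\operatorname{int}Z$.

Let $H$ be a linear map into $\operatorname{im}R$ such that $OEH$ is the identity on $\operatorname{im}OER$. If $OE(\xi(T)+e^{AT}a)=0$ for some $T\in\mathcal T$, then

$$a=e^{-AT}\big(k-HOE\xi(T)\big)\qquad\text{for some }k\in\operatorname{im}R\cap\ker OE .$$

The right-hand side is a locally Lipschitz function of $(T,k)$. These parameters range over a set of dimension $1+\operatorname{rank}R-\kappa<\operatorname{rank}R$. Such vectors $a$ therefore form a null set in $\operatorname{im}R$, and any small $a$ outside this set gives (V).

**Case 2.** Choose a real $\lambda$ and $r=(\lambda I-A)^{-1}Bv$ with $OEr\ne0$. By controllability, every initial state can be steered so that $\xi(T)=e^{\lambda T}r$ on $\mathcal T$. Then (V) holds for a large ball.

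**Case 3.** In view of Case 2, we may assume $n=2$ and $\operatorname{im}R=\operatorname{im}B=\operatorname{span}e_1$. Then $\xi_2(T)=e^{\alpha T}\zeta_2$ for some $\alpha$, while $\xi_1$ can follow any smooth function on $\mathcal T$. Let $f=(f_1,f_2)$ be a row of $OE$ with $f_1\ne0$, and let $g=(g_1,g_2)$ be the second row of $A_J$. We take $Z=[-K,K]\times[-1,1]$.

If $g_1=0$, stability for periodic sequences implies $|g_2|e^{\alpha T}<1$, and hence $|g\xi|<1$ on $\mathcal T$. A large constant $\xi_1$ ensures $f\xi\neq0$.

If $g_1\ne0$, choose $\xi_1$ such that $g\xi\equiv\pm\frac12$ on $\mathcal T$. Then

$$f\xi(T)=\pm\frac{f_1}{2g_1}+\Big(f_2-\frac{f_1g_2}{g_1}\Big)e^{\alpha T}\zeta_2 .$$

The second term does not change sign, so one of the two choices avoids zeros on $\mathcal T$.

In both situations, $\xi$ is bounded on $\mathcal T$ independently of $\zeta_1$ and $K$. Hence (V) holds for large $K$. ∎
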